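\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\classF}{\mathscr{F}_{\mu_\pm,L_\pm}(\R^d)}
\newcommand{\DAI}{\mathrm{DAI}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Descent--Ascent Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly nondegenerate objective has curvature that is bounded and stays away from zero, but may take both signs. Su, Zhang, and Zhao proved that such objectives satisfy a family of three-point descent--ascent inequalities (DAI). We give a short proof of their theorem for the full range of scales and weights. One quadratic identity shows that the gap between the two sides of DAI, written in conjugate variables, has only the trivial critical point. One penalized minimization then shows that the gap is nonnegative. We also shorten the proofs of the converse theorem and of the complexity bound for Alternating Descent Ascent, and show that this method converges at the linear rate of its worst quadratic instance.
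\end{abstract}

\noindent\textbf{Key words.} uniform nondegeneracy, descent--ascent inequalities, convex conjugates, penalization, alternating descent ascent

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C60, 65K05

\section{Introduction}

The analysis of gradient methods for smooth strongly convex functions rests on a few inequalities between function values and gradients, each with a proof of a few lines~\cite{nesterov}. Uniform nondegeneracy, introduced by Su, Zhang, and Zhao~\cite{szz-uniform}, is a wider model in which positive and negative curvature may coexist, in directions that change from point to point. In~\cite{szz-dai}, the same authors found inequalities that play the corresponding role for this model. Their derivation is much longer than the classical ones. The purpose of this paper is to give a short one.

Fix $L_\pm\ge\mu_\pm>0$, and put $\mathcal S:=[-L_-,-\mu_-]\cup[\mu_+,L_+]$. For any pair of positive numbers $X_\pm$, write
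\[
c_X:=\frac{X_+-X_-}{2},\qquad \bar X:=\frac{X_++X_-}{2}.
\]
A function $E\in C^1(\R^d)$ with gradient $g:=\nabla E$ is \emph{uniformly nondegenerate}, written $E\in\classF$, if
\begin{subequations}\label{eq:secants}
\begin{align}
\norm{\Delta g-c_\mu\Delta x}&\ge\bar\mu\norm{\Delta x},\label{eq:inner}\\
\norm{\Delta g-c_L\Delta x}&\le\bar L\norm{\Delta x}\label{eq:outer}
\end{align}
\end{subequations}
for all $x_1,x_2\in\R^d$. Here $\Delta x:=x_1-x_2$, and $\Delta h:=h(x_1)-h(x_2)$ for any map $h$. For $C^2$ functions, \eqref{eq:secants} says that all Hessian eigenvalues lie in $\mathcal S$~\cite[Corollary~2.2]{szz-uniform}; we work only with \eqref{eq:secants}.

\subsection{Main Results}

Let $D_h(u,v):=h(u)-h(v)-\ip{\nabla h(v)}{u-v}$. Given scales $\Lambda_\pm>0$, set $\tau_\pm:=1/\Lambda_\pm$ and
\[
x^\downarrow:=x-\tau_+g(x),\qquad x^\uparrow:=x+\tau_-g(x),\qquad
\Phi_\pm(x,y):=\tfrac12\norm{x-y}^2\mp\tau_\pm D_E(x,y).
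\]

\begin{definition}[{\cite[Definition~1.1]{szz-dai}}]
For weights $\rho_\pm\ge0$, the property $\DAI(\rho_\pm;\Lambda_\pm)$ of a function $E\in C^1(\R^d)$ is
\begin{equation}\label{eq:dai}
\rho_+\Phi_+(x,y)+\rho_-\Phi_-(x,z)\ge\ip{x^\downarrow-y^\downarrow}{x^\uparrow-z^\uparrow},
\qquad\forall x,y,z\in\R^d.
\end{equation}
\end{definition}

The relevant constants are $\delta_\Lambda:=\dist(c_\Lambda,\mathcal S)$ and
\begin{equation}\label{eq:q}
q_\Lambda:=\max_{\lambda\in\mathcal S}\,(1-\tau_+\lambda)(1+\tau_-\lambda)
=\frac{\bar\Lambda^2-\delta_\Lambda^2}{\Lambda_+\Lambda_-}.
\end{equation}
Our main contribution is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem~1.2]{szz-dai}}]\label{thm:dai}
Let $E\in\classF$, and suppose that
\begin{equation}\label{eq:conditions}
\Lambda_\pm\ge L_\pm,\qquad
\rho_\pm\ge\frac{\bar\Lambda-\delta_\Lambda}{\Lambda_\mp},\qquad
\rho_+\rho_-\ge q_\Lambda.
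\end{equation}
Then $\DAI(\rho_\pm;\Lambda_\pm)$ holds for $E$.
\end{theorem}

We also give shorter proofs of its two companions. The first is the converse.

\begin{theorem}[{\cite[Theorem~1.3]{szz-dai}}]\label{thm:converse}
Put $w:=\max\{L_+-\mu_+,L_--\mu_-\}$. A function $E\in C^1(\R^d)$ belongs to $\classF$ if it satisfies both
\begin{equation}\label{eq:two-dai}
\DAI\left(\frac{\bar L}{L_\mp};L_\pm\right)
\quad\text{and}\quad
\DAI\left(\frac{\sqrt{w(w+2\bar\mu)}}{w+\mu_\mp};w+\mu_\pm\right).
\end{equation}
\end{theorem}

The second concerns Alternating Descent Ascent (ADA), the method of~\cite{szz-dai} that generates $x_1,x_2,\ldots$ from $x_0$ by applying $x\mapsto x^\downarrow$ and $x\mapsto x^\uparrow$ in turn.

\begin{theorem}\label{thm:ada}
Let $E\in\classF$, and suppose that
\begin{equation}\label{eq:scales}
\Lambda_\pm\ge L_\pm,\qquad-\mu_-<\Lambda_+-\Lambda_-<\mu_+.
\end{equation}
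Then $0\le q_\Lambda<1$. Run ADA from any $x_0$, with either step first, and let $K$ be one plus the ratio of the first step size to the second. The iterates converge to the unique stationary point of $E$, and
\begin{equation}\label{eq:rate}
\norm{g(x_{2t+1})}\le Kq_\Lambda^{\,t}\norm{g(x_0)},\qquad t=0,1,\ldots.
\end{equation}
Moreover, if $0<\varepsilon<\norm{g(x_0)}$, then $\norm{g(x_k)}\le\varepsilon$ for some
\begin{equation}\label{eq:complexity}
k\le2\lceil16\kappa_\Lambda\rceil\left\lceil\log_2\frac{\norm{g(x_0)}}{\varepsilon}\right\rceil,
\qquad\kappa_\Lambda:=\frac1{1-q_\Lambda}.
\end{equation}
\end{theorem}

When the larger step comes first, \eqref{eq:complexity} is~\cite[Theorem~3.4]{szz-dai}. The estimate \eqref{eq:rate} is a by-product of our proof. Its factor $q_\Lambda$ cannot be lowered, as $E(x)=\lambda\norm{x}^2/2$ shows when $\lambda$ attains the maximum in \eqref{eq:q}.

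\subsection{Related Work}

The only earlier proof of Theorem~\ref{thm:dai} that we know is the original one. It starts from the global invertibility of $g$ and the nonconvex Legendre duality of~\cite{szz-uniform}. From these it derives a strengthened secant inequality, a differential inequality in the parameter of a Moreau envelope, a rescaled form of the integrated inequality, and finally a comparison of two envelopes~\cite[Propositions~2.1--2.3, Corollary~2.4, Lemma~2.5]{szz-dai}. Our proof needs none of these intermediate estimates, and it does not invert $g$. The secant bounds are applied directly, at a single critical point.

We retain two reductions from~\cite{szz-dai}: centering $E$ by a quadratic, and subtracting the tangent plane at $x$. The inequality $R_{a,b}\ge0$ of Section~\ref{sec:conjugates} is the comparison in~\cite[Lemma~2.5]{szz-dai}, expressed through conjugates. The function $R_{1,1}$ is the potential $V$ of that paper for the centered objective, and Lemma~\ref{lem:growth} is an elementary relative of the merit bound in~\cite[Theorem~3.2]{szz-uniform}. In~\cite{szz-dai} the sign of $V$ is deduced from the general comparison, whereas we argue in the opposite direction. The two devices that permit this are classical. Minimizing with a squared penalty to produce a multiplier is familiar from McShane's proof of the Lagrange multiplier rule~\cite{mcshane}, and \eqref{eq:identity} is a vector form of Brahmagupta's identity.

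For Theorem~\ref{thm:converse}, we use the same substitutions in DAI as~\cite[Theorem~2.6]{szz-dai}, and we pass to the inverse gradient as is done there and in~\cite[Lemma~2.1]{szz-uniform}. Rademacher's theorem replaces the analysis of nearly extremal segments. For Theorem~\ref{thm:ada}, the instance of DAI used in Lemma~\ref{lem:step} and the closing halving argument come from the proof of~\cite[Theorem~3.4]{szz-dai}. Pairing that instance with its mirror image gives a contraction at every step, so that no corrected energy has to be constructed. No result of~\cite{szz-uniform,szz-dai} is assumed in our proofs.

\subsection{Organization}

Section~\ref{sec:dai} proves Theorem~\ref{thm:dai} and then its converse. Section~\ref{sec:ada} derives Theorem~\ref{thm:ada} from Theorem~\ref{thm:dai}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Descent--Ascent Inequalities}\label{sec:dai}

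We use three textbook facts about $h\in C^1(\R^d)$. Theorem~\ref{thm:dai} needs only the first two.
\begin{enumerate}
\item[(F1)] If $\nabla h$ is $K$-Lipschitz, then $|D_h(u,v)|\le\frac K2\norm{u-v}^2$~\cite[Lemma~1.2.3]{nesterov}.
\item[(F2)] If $h$ is strongly convex, then $h^*(p):=\sup_\xi\{\ip p\xi-h(\xi)\}$ is finite and $C^1$ on $\R^d$, with $\nabla h^*=(\nabla h)^{-1}$ and $h^*(\nabla h(u))=\ip{\nabla h(u)}u-h(u)$~\cite[Theorems~26.5--26.6]{rockafellar}.
\item[(F3)] If $0\le D_h(u,v)\le\frac K2\norm{u-v}^2$ for all $u,v$, then $D_h(u,v)\ge\frac1{2K}\norm{\nabla h(u)-\nabla h(v)}^2$~\cite[Theorem~2.1.5]{nesterov}.
\end{enumerate}

We first remove the scales from the problem. Set
\begin{equation}\label{eq:normalize}
f:=\frac{E-\frac{c_\Lambda}2\norm\cdot^2}{\bar\Lambda},\quad
F_\pm:=\tfrac12\norm\cdot^2\mp f,\quad
a:=\frac{\rho_+\Lambda_-}{\bar\Lambda},\quad
b:=\frac{\rho_-\Lambda_+}{\bar\Lambda},\quad
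\delta:=\frac{\delta_\Lambda}{\bar\Lambda}.
\end{equation}
Then $F_\pm=(\Lambda_\pm/\bar\Lambda)(\frac12\norm\cdot^2\mp\tau_\pm E)$. After multiplication by $\Lambda_+\Lambda_-/\bar\Lambda^2$, inequality \eqref{eq:dai} reads
\begin{equation}\label{eq:dai-normal}
aD_{F_+}(x,y)+bD_{F_-}(x,z)\ge\ip{\nabla F_+(x)-\nabla F_+(y)}{\nabla F_-(x)-\nabla F_-(z)},
\end{equation}
and the conditions on the weights in \eqref{eq:conditions} read
\begin{equation}\label{eq:weights}
a,b\ge1-\delta,\qquad ab\ge1-\delta^2.
\end{equation}
If $\Lambda_\pm\ge L_\pm$, then $\bar L+|c_\Lambda-c_L|\le\bar\Lambda$. Also, $\delta_\Lambda=\max\{0,\,\bar\mu-|c_\Lambda-c_\mu|,\,|c_\Lambda-c_L|-\bar L\}$. The triangle inequality therefore turns \eqref{eq:secants} into
\begin{equation}\label{eq:bilip}
\delta\norm{\Delta x}\le\norm{\Delta\nabla f}\le\norm{\Delta x},
\end{equation}
where the upper bound uses only \eqref{eq:outer}. In particular $\delta\le1$, and (F1) gives
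\begin{equation}\label{eq:bregman}
0\le D_{F_\pm}(x,y)\le\norm{x-y}^2.
\end{equation}

\subsection{The Conjugate Gap}\label{sec:conjugates}

In this subsection, $f$ is any $C^1$ function such that, for some $0\le\delta\le\theta<1$,
\begin{equation}\label{eq:standing}
f(0)=0,\qquad\nabla f(0)=0,\qquad
\delta\norm{\Delta x}\le\norm{\Delta\nabla f}\le\theta\norm{\Delta x}.
\end{equation}
The functions $F_\pm=\frac12\norm\cdot^2\mp f$ are then strongly convex, with minimum value $0$ at the origin. Hence $F_\pm^*$ is $C^1$ and nonnegative, and $F_\pm^*(0)=0$. Define the \emph{gap}
\[
R_{a,b}(p_+,p_-):=aF_+^*(p_+)+bF_-^*(p_-)-\ip{p_+}{p_-}.
\]
By (F2), $D_{F_\pm}(0,\xi)=F_\pm^*(\nabla F_\pm(\xi))$. Thus \eqref{eq:dai-normal} at $x=0$ is the statement
\begin{equation}\label{eq:gap}
R_{a,b}\bigl(\nabla F_+(y),\nabla F_-(z)\bigr)\ge0.
\end{equation}

For unit weights, the gap can be bounded directly.

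\begin{lemma}\label{lem:growth}
$R_{1,1}(p_+,p_-)\ge\frac{\delta^2}4\max\{\norm{p_+}^2,\norm{p_-}^2\}$.
\end{lemma}

\begin{proof}
Test the supremum defining $F_+^*(p_+)$ at $p_++h$, and the one defining $F_-^*(p_-)$ at $p_+$. With (F1), this gives
\[
R_{1,1}(p_+,p_-)\ge f(p_++h)-f(p_+)-\tfrac12\norm h^2\ge\ip{\nabla f(p_+)}h-\norm h^2.
\]
For $h=\frac12\nabla f(p_+)$, the right side is $\frac14\norm{\nabla f(p_+)}^2\ge\frac{\delta^2}4\norm{p_+}^2$. Replacing $f$ by $-f$ exchanges the roles of $p_+$ and $p_-$.
\end{proof}

We next determine the critical points of the gap for weights in the open set
\[
\Omega_\delta:=\{(a,b):\ a,b>0,\ \ a+b<2,\ \ ab>1-\delta^2\}.
\]

\begin{lemma}\label{lem:critical}
If $(a,b)\in\Omega_\delta$, then $R_{a,b}$ has no critical point other than the origin.
\end{lemma}

\begin{proof}
At a critical point $(p_+,p_-)$, put $u:=\nabla F_+^*(p_+)$ and $v:=\nabla F_-^*(p_-)$. Criticality and (F2) give
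\[
bv=p_+=u-\nabla f(u),\qquad au=p_-=v+\nabla f(v).
\]
With $r:=u-v$ and $s:=2-a-b>0$, these equations become
\[
\nabla f(u)=(1-b)u+br,\qquad\nabla f(u)-\nabla f(v)=su-(1-b)r.
\]
Take squared norms and add them with coefficients $s$ and $b$. The cross terms cancel, and $(1-b)^2+sb=1-ab$, so
\begin{equation}\label{eq:identity}
s\norm{\nabla f(u)}^2+b\norm{\nabla f(u)-\nabla f(v)}^2=(1-ab)\bigl(s\norm u^2+b\norm r^2\bigr).
\end{equation}
By \eqref{eq:standing}, the left side is at least $\delta^2(s\norm u^2+b\norm r^2)$. Since $\delta^2>1-ab$, we get $u=r=0$. Hence $v=0$ and $p_+=p_-=0$.
\end{proof}

If the gap attained its minimum, Lemma~\ref{lem:critical} would show that the minimum is zero. We force attainment with a penalty built from $R_{1,1}$, whose only effect on the critical point equation is to change the weights.

\begin{proposition}\label{prop:gap}
If $(a,b)\in\Omega_\delta\cup\{(1,1)\}$, then $R_{a,b}\ge0$ everywhere.
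\end{proposition}

\begin{proof}
Lemma~\ref{lem:growth} covers $(1,1)$. Let $(a,b)\in\Omega_\delta$, so that $ab<1$ and $\delta>0$. For $\eta>0$, consider
\[
G:=R_{a,b}+\eta R_{1,1}^2.
\]
With $m:=\max\{\norm{p_+},\norm{p_-}\}$, Lemma~\ref{lem:growth} gives $G\ge-m^2+\eta\delta^4m^4/16$. Thus $G$ has a global minimizer. Let $t\ge0$ be the value of $2\eta R_{1,1}$ there. At that point,
\[
0=\nabla R_{a,b}+t\nabla R_{1,1}=(1+t)\nabla R_{a',b'},
\qquad(a',b'):=\frac{(a+t,\,b+t)}{1+t}.
\]
We have $a'+b'<2$ and $\sqrt{a'b'}\ge(\sqrt{ab}+t)/(1+t)\ge\sqrt{ab}$, so $(a',b')\in\Omega_\delta$. By Lemma~\ref{lem:critical}, the minimizer is the origin, where $G=0$. Hence $G\ge0$ everywhere, and we let $\eta\downarrow0$.
\end{proof}

\subsection{The Inequalities and Their Converse}

Only the boundary cases remain, and they follow by continuity.

\begin{proof}[Proof of Theorem~\ref{thm:dai}]
Fix $x,y,z$. We prove \eqref{eq:dai-normal} from \eqref{eq:weights} and \eqref{eq:bilip}. Translations and the addition of affine functions to $f$ preserve Bregman differences and gradient differences. We may therefore assume $x=0$, $f(0)=0$, and $\nabla f(0)=0$.

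We may also assume $a+b\le2$. Otherwise, lower $a$ and $b$, keeping both at least $1-\delta$, until $a+b=2$. By \eqref{eq:bregman}, this only strengthens the claim. It preserves \eqref{eq:weights}, because now $|1-a|\le\delta$ and $ab=1-(1-a)^2$.

If $\delta=0$, it follows that $(a,b)=(1,1)$. If $\delta>0$, then $(a,b)$ lies in the convex set $\{a,b\ge0,\ a+b\le2,\ ab\ge1-\delta^2\}$, whose interior $\Omega_\delta$ is nonempty and hence dense in it. By continuity in the weights, it suffices to treat $(a,b)\in\Omega_\delta\cup\{(1,1)\}$.

For $\theta<1$ close to $1$, we still have $(a,b)\in\Omega_{\theta\delta}\cup\{(1,1)\}$, and $\theta f$ satisfies \eqref{eq:standing} with $\theta\delta$ in place of $\delta$. Proposition~\ref{prop:gap} gives \eqref{eq:gap}, that is, \eqref{eq:dai-normal}, for $\theta f$. Both sides of \eqref{eq:dai-normal} are polynomials in $\theta$, and we let $\theta\uparrow1$.
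\end{proof}

The converse uses two further classical results. By invariance of domain, a continuous injection $\R^d\to\R^d$ has open image~\cite[Theorem~2B.3]{hatcher}. By Rademacher's theorem, a Lipschitz map $\R^d\to\R^d$ is differentiable almost everywhere~\cite[Section~3.1]{evans}. Mollification then shows that its Lipschitz constant is the essential supremum of the operator norm of its derivative.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Normalize the first condition in \eqref{eq:two-dai} by \eqref{eq:normalize}, with $\Lambda_\pm=L_\pm$. It becomes \eqref{eq:dai-normal} with $a=b=1$. The choices $z=x$ and $y=x$ give $D_{F_\pm}\ge0$. Since $D_{F_+}(x,y)+D_{F_-}(x,y)=\norm{x-y}^2$, fact (F3) applies to $F_-$ with $K=2$. Adding its conclusions for $(x_1,x_2)$ and $(x_2,x_1)$ yields
\[
\ip{\Delta x+\Delta\nabla f}{\Delta x}\ge\tfrac12\norm{\Delta x+\Delta\nabla f}^2.
\]
This says $\norm{\Delta\nabla f}\le\norm{\Delta x}$, which is \eqref{eq:outer}.

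Now normalize the second condition instead, with $\Lambda_\pm=w+\mu_\pm\ge L_\pm$. Here $c_\Lambda=c_\mu$ and $a=b$, with $1-a^2=\nu^2$ for $\nu:=\bar\mu/\bar\Lambda>0$. The desired bound \eqref{eq:inner} is $\norm{\Delta\nabla f}\ge\nu\norm{\Delta x}$. The choice $y=z$ in \eqref{eq:dai-normal}, together with the upper bound in \eqref{eq:bilip}, gives
\[
\sqrt{1-a}\,\norm{\Delta x}\le\norm{\Delta\nabla f}\le\norm{\Delta x}.
\]
Since $a<1$, the image of $\nabla f$ is closed, and it is open by invariance of domain. Thus $\nabla f$ has a Lipschitz inverse $J$ defined on all of $\R^d$.

Let $J$ be differentiable at $p$. As $J$ does not decrease distances, $J'(p)$ is invertible. Hence $f$ is twice differentiable at $x:=J(p)$, with symmetric Hessian $J'(p)^{-1}$. Let $e$ be a unit eigenvector of this Hessian, with eigenvalue $\lambda\in[-1,1]$. As $s\to0$,
\[
\nabla F_\pm(x+se)-\nabla F_\pm(x)=(1\mp\lambda)se+o(s),\qquad
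D_{F_\pm}(x,x+se)=\tfrac12(1\mp\lambda)s^2+o(s^2).
\]
Take $y=x+s\sqrt{1+\lambda}\,e$ and $z=x+s\sqrt{1-\lambda}\,e$ in \eqref{eq:dai-normal}, divide by $s^2$, and let $s\to0$. We obtain $a(1-\lambda^2)\ge(1-\lambda^2)^{3/2}$, so $1-\lambda^2\le a^2$, that is, $|\lambda|\ge\nu$. Therefore $\norm{J'}\le1/\nu$ almost everywhere. So $J$ is $(1/\nu)$-Lipschitz, which is \eqref{eq:inner}.
\end{proof}

\section{Alternating Descent Ascent}\label{sec:ada}

Throughout this section, $E\in\classF$ and \eqref{eq:scales} holds. We abbreviate $q:=q_\Lambda$ and $\kappa:=\kappa_\Lambda$. Condition \eqref{eq:scales} gives $\delta_\Lambda=\min\{\mu_+-c_\Lambda,\mu_-+c_\Lambda\}>|c_\Lambda|$. Since $\Lambda_\pm=\bar\Lambda\pm c_\Lambda$ and $\delta_\Lambda\le\bar\Lambda$, it follows that $0\le q<1$ and
\[
\Lambda_-\ge\bar\Lambda-\delta_\Lambda,\qquad
q\Lambda_+=(\bar\Lambda-\delta_\Lambda)\frac{\bar\Lambda+\delta_\Lambda}{\Lambda_-}\ge\bar\Lambda-\delta_\Lambda.
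\]
Theorem~\ref{thm:dai} therefore applies with each of the weight pairs
\begin{equation}\label{eq:pairs}
(\rho_+,\rho_-)=\left(\frac{q\Lambda_+}{\Lambda_-},\frac{\Lambda_-}{\Lambda_+}\right)
\qquad\text{and}\qquad(\rho_+,\rho_-)=(1,q).
\end{equation}

Replacing $E$ by $-E$ exchanges the subscripts $\pm$ and the two kinds of step, and it preserves $q$ and \eqref{eq:scales}. So we may assume that descent comes first. We write
\[
y_t:=x_{2t},\qquad z_t:=x_{2t+1}=y_t^\downarrow,\qquad y_{t+1}=z_t^\uparrow,\qquad K=1+\tau_+/\tau_-.
\]

\subsection{One-Step Contraction and Convergence}

We measure the two steps from a point $x$ by
\[
B_+(x):=\Lambda_+^2\Phi_+(x^\downarrow,x),\qquad B_-(x):=\Lambda_-^2\Phi_-(x^\uparrow,x).
\]

\begin{lemma}\label{lem:step}
For all $y,z\in\R^d$, we have $B_-(y^\downarrow)\le qB_+(y)$ and $B_+(z^\uparrow)\le qB_-(z)$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove the first inequality. Put $z:=y^\downarrow$ and $y':=z^\uparrow$. Apply \eqref{eq:dai} to the triple $(z,y,y')$ with the first pair in \eqref{eq:pairs}, and multiply by $\Lambda_+\Lambda_-$:
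\[
qB_+(y)+\Lambda_-^2\Phi_-(z,y')\ge\ip{g(z)}{g(y')}.
\]
On the other hand, adding a Bregman difference to its reverse gives
\[
B_-(z)+\Lambda_-^2\Phi_-(z,y')=\Lambda_-^2\ip{y'-z}{(y')^\uparrow-z^\uparrow}=\ip{g(z)}{g(y')}.
\]
Subtracting the two relations proves the claim.
\end{proof}

Consequently,
\begin{equation}\label{eq:decay}
B_+(y_t)\le q^{2t}B_+(y_0),\qquad B_-(z_t)\le q^{2t+1}B_+(y_0).
\end{equation}
By \eqref{eq:bregman}, $0\le\Phi_+(x,y)\le\frac K2\norm{x-y}^2$. This bound and (F3), applied to $\frac12\norm\cdot^2-\tau_+E$, give
\begin{equation}\label{eq:sandwich}
\frac1{2K}\norm{g(y^\downarrow)}^2\le B_+(y)\le\frac K2\norm{g(y)}^2.
\end{equation}
Together, \eqref{eq:decay} and \eqref{eq:sandwich} prove \eqref{eq:rate}. Since $g$ is Lipschitz, $\norm{g(y_{t+1})}$ is at most a constant times $\norm{g(z_t)}$. The step lengths are thus summable, and the iterates converge to a zero $x^\star$ of $g$. This zero is unique by \eqref{eq:inner}, because $|c_\mu|<\bar\mu$.

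\subsection{Oracle Complexity}

The factor $K$ can be large when the first step is the longer one. A telescoping sum removes it from the complexity bound.

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
It remains to prove \eqref{eq:complexity}. Let $n:=\lceil\log_2(\norm{g(x_0)}/\varepsilon)\rceil\ge1$. If $\tau_+\le\tau_-$, then $K\le2$, and $t=2n\lceil\kappa\rceil$ gives $Kq^t\le2\exp(-2n)\le2^{-n}$. As $2t+1\le2n\lceil16\kappa\rceil$, the claim follows from \eqref{eq:rate}.

Suppose now that $\tau_+>\tau_-$, and put $g_0:=g(y_0)$ and $r:=y_0-x^\star$. Inequality \eqref{eq:dai} for the triple $(y_0,x^\star,x^\star)$ with weights $(1,q)$ gives
\begin{align*}
(\tau_+-q\tau_-)\bigl(E(y_0)-E(x^\star)\bigr)
&\le-\frac{\norm r^2}{2\kappa}+(\tau_+-\tau_-)\ip{g_0}r+\tau_+\tau_-\norm{g_0}^2\\
&\le\Bigl[\frac\kappa2(\tau_+-\tau_-)^2+\tau_+\tau_-\Bigr]\norm{g_0}^2.
\end{align*}
The bracket is at most $\kappa\tau_+(\tau_+-\tau_-)+\tau_+\tau_-=\kappa\tau_+(\tau_+-q\tau_-)$. Hence
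\begin{equation}\label{eq:pl}
E(y_0)-E(x^\star)\le\kappa\tau_+\norm{g_0}^2.
\end{equation}

Next, the definitions of $B_\pm$ can be rewritten as
\begin{align*}
E(y_t)-E(z_t)&=\tau_+\bigl(B_+(y_t)+\tfrac12\norm{g(y_t)}^2\bigr),\\
E(y_{t+1})-E(z_t)&=\tau_-\bigl(B_-(z_t)+\tfrac12\norm{g(z_t)}^2\bigr).
\end{align*}
Subtract these, and use $\frac{\tau_-}2\norm{g(z_t)}^2\le(\tau_++\tau_-)B_+(y_t)$ from \eqref{eq:sandwich}, to get
\[
\frac{\tau_+}2\norm{g(y_t)}^2\le E(y_t)-E(y_{t+1})+\tau_-\bigl(B_+(y_t)+B_-(z_t)\bigr).
\]
Now sum over $t\ge0$. The energy differences telescope to the left side of \eqref{eq:pl}. By \eqref{eq:decay} and \eqref{eq:sandwich}, the remaining terms add up to at most $\kappa\tau_-B_+(y_0)\le\kappa\tau_+\norm{g_0}^2$. Therefore
\[
\sum_{t\ge0}\norm{g(y_t)}^2\le4\kappa\norm{g(y_0)}^2.
\]
It follows that $\norm{g(y_t)}\le\frac12\norm{g(y_0)}$ for some $t\le\lceil16\kappa\rceil$. Since $y_0$ was arbitrary, the same statement holds for the trajectory that starts at this $y_t$. Applying it $n$ times proves \eqref{eq:complexity}.
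\end{proof}

\section{Conclusion}\label{sec:conclusion}

The descent--ascent inequalities follow from the bound for unit weights and the identity \eqref{eq:identity}. The identity also explains the hypotheses of Theorem~\ref{thm:dai}. The condition on the product of the weights compares the factor $1-ab$ with the squared curvature gap $\delta^2$. The lower bounds on the individual weights select the arc of the hyperbola $ab=1-\delta^2$ on which the coefficient $s=2-a-b$ is nonnegative.

For ADA, the inequalities give a contraction by $q_\Lambda$ at every step, and so quadratics determine the worst linear rate of the method. We have not addressed the question, raised in~\cite{szz-dai}, of whether another method can achieve complexity proportional to $\sqrt{\kappa_\Lambda}$.

\end{document}
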